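# DETECTING HELP AND HARM BEFORE DATA POOLING AT THE OPTIMAL MARGIN

Claude

*Autonomous unpublished manuscript*

## Abstract

A center that is offered another center's records wants to know, before joint training, whether they will lower or raise its own risk. For logistic regression with $n$ recipient examples, X. Shen et al. (2026) detect harm above a margin of order $n^{-1/2}$, assuming a small donor shift and an unproved comparison inequality. We remove both assumptions and determine the optimal margin. Their own score already detects harm at a margin of order $1/n$. A Newton-step score recovers *both* signs of the realized pooling effect at margin $\sqrt{t(d+t)}/n$, where $d$ is the dimension, $\delta$ is the failure probability, and $t=1+\log(1/\delta)$. No rule does better, even with all raw records. When the centers share a feature distribution, one aggregated gradient attains this margin. Under covariate shift, attaining it takes $\widetilde\Theta(d^2)$ bits if the number of rounds is bounded, and $\Theta(\log d)$ rounds if the budget is $d^{2-\beta}$ bits for a fixed $\beta\in(0,1)$.

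## 1 Introduction

Records from a second hospital reduce estimation error, but they also pull the model toward a different population. Either effect can dominate (Compton et al., 2023; J. H. Shen et al., 2024). X. Shen et al. (2026) proposed settling the matter in advance. The recipient $\boldsymbol N$ sends its model, the donor $\boldsymbol M$ replies with one gradient, and a score tells the recipient to pool, decline, or abstain.

Their main theorem shows that the score and the true effect are both positive once a population score exceeds a margin of order $n^{-1/2}$. However, the most a recipient can *gain* from pooling is its own excess risk, which is of order $d/n$. A rule that **always declines** is therefore already correct whenever the effect is much larger than $d/n$. To tell good donors from bad ones, an assessment must resolve effects below that scale.

**Optimal Margin.** We show that at fixed confidence the smallest resolvable effect is of order $\sqrt d/n$. This is $\sqrt d$ times smaller than the available gain, so beneficial pooling can be certified in finite samples.

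**Method.** We predict the pooled fit by one Newton step on the pooled objective. For a nearby donor the prediction is accurate, and validation noise matters in only one direction. For a distant donor the prediction may be poor, but the score and the true effect are then both positive.

**Limits.** We prove a matching statistical lower bound, and a communication lower bound for arbitrary interactive protocols.

Table 1: Finite-sample guarantees at fixed confidence. Here $K=\rho^2/\lambda_{\min}$ is the squared feature bound divided by the least recipient curvature. Conditioning constants are suppressed (Appendix A.1).

| Result | Donor's reply | Extra conditions | Sample size | Detects | Margin |
|---|---|---|---|---|---|
| X. Shen et al., Thm. 1 | gradient | small shift, comparison bound | $K^2d$ | harm | $\sqrt{d/n}$ |
| Theorem 1 | gradient | none | $Kd$ | harm | $d/n$ |
| Theorem 2 | gradient, Hessian | none | $Kd^2$ | help and harm | $\sqrt d/n$ |
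| Corollary 1 | gradient | common feature law | $Kd^2$ | help and harm | $\sqrt d/n$ |

The first two margins apply to the population score and the last two to the realized effect. Since $K\ge4d$, the first row has the largest sample size.

## 2 Problem Setup

Center $\boldsymbol N$ holds $n$ fitting examples and $n_2$ validation examples from $P_N$. Center $\boldsymbol M$ holds $m$ examples from $P_M$. Put $r=m/n$ and $\alpha=m/(n+m)$. For $x\in\mathbb R^d$ and $y\in\{0,1\}$, the loss is $\ell(x,y;\theta)=\log(1+e^{\theta^\top x})-y\theta^\top x$. Its expectations under the two laws are $R$ and $R_M$, and $\sigma$ is the sigmoid.

Let $\hat\theta_N$ and $\hat\theta_{N\cup M}$ be the unpenalized fits without and with the donor's data. The realized pooling effect is
$$\Delta_{\rm true}=R(\hat\theta_{N\cup M})-R(\hat\theta_N).$$
The correct action is to pool if $\Delta_{\rm true}<0$ and to decline if $\Delta_{\rm true}>0$. A rule has **margin $\varepsilon$ at level $\delta$** on a class if every pair $(P_N,P_M)$ in the class satisfies
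$$\Pr\big[\,|\Delta_{\rm true}|>\varepsilon\text{ and the rule does not take the correct action}\,\big]\le\delta .$$

A *round* is a message from $\boldsymbol N$ followed by a reply. An *$L$-bit* rule may use shared randomness, has at most $2^L$ transcripts for each value of its random coins, and ends with a decision by $\boldsymbol N$. We ask:

> *What is the smallest achievable margin, and how much must the centers communicate to achieve it?*

## 3 Pre-Pooling Assessment

**Step 1: One Round.** The recipient sends $\hat\theta_N$. The donor returns its summed gradient and Hessian at that model, which we normalize as
$$g=\frac1n\sum_{i\in M}\nabla\ell(x_i,y_i;\hat\theta_N),\qquad \hat G=\frac1n\sum_{i\in M}\nabla^2\ell(x_i,y_i;\hat\theta_N).$$

**Step 2: Scoring the Newton Step.** Let $\hat F$ be the recipient's mean fitting Hessian and $v$ its mean validation gradient, both at $\hat\theta_N$. Newton's method moves the model by $-s$, where $s=(\hat F+\hat G)^{-1}g$. With $\tilde s$ equal to $s$ or an approximation of it, the score is
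$$\tilde\Delta=-v^\top\tilde s+\tfrac12\tilde s^\top\hat F\tilde s.\tag{1}$$

**Step 3: Decision.** The *sign rule* pools if $\tilde\Delta<0$ and declines otherwise. It has no threshold to tune. The *three-way rule* does the same but abstains when $|\tilde\Delta|\le\varepsilon$.

In this notation, the score of X. Shen et al. (2026) is
$$\hat\Delta=-v^\top\hat D\hat u+\tfrac12\hat u^\top\hat D\hat u,\qquad \hat u=(1-\alpha)g,\quad \hat D={\rm diag}(1/\hat F_{jj}).\tag{2}$$

## 4 Theoretical Analysis

Let $\theta^*$ minimize $R$. Write $F=\nabla^2R(\theta^*)$, $D={\rm diag}(1/F_{jj})$, and $\mu=\nabla R_M(\theta^*)$. The population version of (2) is $\Delta_{\rm pop}=\frac12\alpha^2\mu^\top D\mu$. Let $\Delta^{\rm pop}_{\rm true}$ be the excess recipient risk of the minimizer of $R+rR_M$. Throughout, $t=1+\log(1/\delta)$.

**Harm Recovery with the Original Score.** X. Shen et al. assume a uniform inequality $\Delta^{\rm pop}_{\rm true}\ge\kappa_0\Delta_{\rm pop}$, their A4. Proposition 1 in Appendix A.3 proves it for all donors with bounded features. Their margin can also be improved.

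**Theorem 1** (harm recovery, informal). *Without a small-shift or comparison assumption, $\hat\Delta$ and $\Delta_{\rm true}$ are both positive with probability at least $1-\delta$ once $\Delta_{\rm pop}\gtrsim(d+t)/n$. Appendix A.3 gives the precise statement and proof.*

The order $d/n$ is sharp here, because donors with $\Delta_{\rm pop}\approx d/(8n)$ can still help (Remark 1).

**Two-Sided Sign Recovery.** Our main result works below that scale.

**Theorem 2** (sign recovery, informal). *If $n\gtrsim K(d+t)^2/t$, there is a threshold $\varepsilon\asymp\sqrt{t(d+t)}/n$ with the following property. With probability at least $1-\delta$, $\tilde\Delta$ and $\Delta_{\rm true}$ have the same sign whenever either exceeds $\varepsilon$ in absolute value. Appendix A.4 gives the precise statement and proof.*

Both committed branches of the three-way rule are thus certified. The labels may be misspecified and the shift may be large. If the centers share a feature distribution, the donor can omit its Hessian (Corollary 1).

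**Optimality.** The dependence on $n$, $d$ and $\delta$ cannot be improved.

**Theorem 3** (statistical limit, informal). *In the same sample-size regime and for small $\delta$, every rule has margin $\Omega(\sqrt{t(d+t)}/n)$, even if it sees all raw records. Appendix A.6 gives the precise statement and proof.*

**The Price of Covariate Shift.** Theorem 2 uses a reply of about $d^2$ numbers. In general this cost can be avoided only through many rounds.

**Theorem 4** (communication limit, informal). *For $n\gtrsim d^3$ and small $\delta$, every rule with $J$ rounds and $L\ge d$ bits has margin at least $C^{-J}(d/n)\sqrt{d/L}$. Appendix A.8 gives the precise statement and proof.*

Fix a small $\delta$ and let $d^3\lesssim n\le m\le d^{O(1)}$. Theorem 4 and the protocols of Corollary 2 give three conclusions.

- With one round and $\widetilde O(d)$ bits, the best margin is $\widetilde\Theta(d/n)$. Always declining achieves this.
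- With boundedly many rounds, margin $O(\sqrt d/n)$ requires $\Omega(d^2)$ bits, and $O(d^2\log d)$ bits suffice.
- With $d^{2-\beta}$ bits, for fixed $\beta\in(0,1)$, margin $O(\sqrt d/n)$ takes $\Theta(\log d)$ rounds.

## 5 Related Work

**Assessing Additional Data.** The problem, the three-way decision, and the score (2) are due to X. Shen et al. (2026), the closest prior work. Their guarantee for detecting benefit is asymptotic. It assumes fixed dimension, correctly specified local shifts, a common feature law, and diagonal Fisher information. Obst et al. (2021) and Cherkaoui et al. (2025) test for transfer gain in linear models. Haghifam et al. (2026) privately test whether one classifier fits two datasets. The scale $\sqrt d/n$ is familiar from confidence sets for a Gaussian mean (Li, 1989).

**Newton Steps and Self-Concordance.** Koh et al. (2019) and Rubinstein & Hopkins (2025) analyze Newton approximations to retraining, and Heo et al. (2026) expand the target risk to second order. Duan et al. (2020) have hospitals return gradients and Hessians at a local fit. The score (1) combines these ideas, and our contribution is its optimal sign guarantee. The localization argument follows Bach (2010) and Ostrovskii & Bach (2021).

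**Communication Lower Bounds.** Arjevani & Shamir (2015) prove a one-round $\Omega(d^2)$ bound for outputting a minimizer, and multi-round bounds for algorithms obeying a span restriction. We adapt their alternating block Hessians. Theorem 4 concerns a one-bit decision and places no restriction on the form of the messages. Its proof draws on pointer chasing (Nisan & Wigderson, 1993), round elimination by concentration of measure (Brody et al., 2010), and the randomization of Kilian (1988). Anselm et al. (2026) use a related coupling argument for inner products.

## 6 Conclusion

At fixed confidence, the sign of the pooling effect can be recovered at margin $\sqrt d/n$ and no smaller. Under covariate shift, doing so takes a nearly Hessian-sized exchange or logarithmically many rounds. Our results are theoretical, and the constants are not optimized. The abstention threshold depends on a population conditioning bound. The exact margin at intermediate bit budgets remains open.

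## A Theoretical Appendix

### A.1 Hypotheses and Notation

The three samples are mutually independent, and each is i.i.d. We keep only the first three assumptions of X. Shen et al. (2026).

- **(A1) Recipient optimum.** $R$ has a finite minimizer $\theta^*$.
- **(A2) Bounded features.** $|X|\le\rho$ almost surely under both laws.
- **(A3) Conditioning.** $F\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.

Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $|u|_B^2=u^\top Bu$. Set $K=\rho^2/\lambda_{\min}$, and let $\Lambda$ satisfy
$$\mathbb E_N XX^\top+r\,\mathbb E_M XX^\top\preceq\Lambda F.\tag{3}$$
This is not a further assumption, since $\Lambda=(1+r)K$ always works. Because $\sigma'\le1/4$, we have $\Lambda\ge4$ and $K\ge4d$.

The upper bounds assume $n_2\ge c_0n$. Constants $C$, $c$ and $O(\cdot)$ depend only on $\Lambda$ and $c_0$. Statements about growth in $d$ therefore refer to bounded $\Lambda$.

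**Sample-Size Conditions.** Define
$$a=\sqrt{\frac{d+t}n},\qquad \eta=\sqrt K\,a,\qquad \omega=a\sqrt{\frac tn}=\frac{\sqrt{t(d+t)}}n\le a^2 .$$
For a sufficiently large constant $C_*$, we use
$$\text{(S1)}\quad n\ge C_*K(d+t),\qquad\qquad \text{(S2)}\quad n\ge C_*K(d+t)^2/t.$$
Condition (S1) says $\eta\le C_*^{-1/2}$. Condition (S2) says $\eta a^2\le C_*^{-1/2}\omega$, and it implies (S1). Since $(d+t)/t\le K$, both follow, up to the constant, from the requirement $n\gtrsim K^2(d+t)$ of X. Shen et al.

**Notation for the Fits.** Let $\hat R$ be the recipient's mean fitting loss and $\hat S=\frac1n\sum_{i\in M}\ell(x_i,y_i;\cdot)$. The pooled fit minimizes $\hat R+\hat S$. Put
$$b=r\mu,\quad G=r\nabla^2R_M(\theta^*),\quad \xi_N=\nabla\hat R(\theta^*),\quad \xi_M=\nabla\hat S(\theta^*)-b,$$
$$e_N=\hat\theta_N-\theta^*,\qquad h=\hat\theta_{N\cup M}-\hat\theta_N.$$
A fit or inverse that does not exist is set to zero.

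### A.2 Concentration and Pooled Estimation

Unless stated otherwise, Appendices A.2–A.4 use the coordinates $x\mapsto F^{-1/2}x$ and $\theta\mapsto F^{1/2}\theta$. Then $F=I$ and $|x|^2\le K$, while $\Delta_{\rm true}$ and $\tilde\Delta$ are unchanged.

Let $f$ be a nonnegative combination or an expectation of logistic losses. The bound $|\sigma''|\le\sigma'$ gives the Hessian comparison of Bach (2010):
$$e^{-\sqrt K|u|}\nabla^2f(\theta)\preceq\nabla^2f(\theta+u)\preceq e^{\sqrt K|u|}\nabla^2f(\theta).\tag{4}$$
Integrating twice and using $(e^{-z}+z-1)/z^2\ge1/(2+z)$ for $z>0$ gives
$$f(\theta+u)\ge f(\theta)+\nabla f(\theta)^\top u+\frac{u^\top\nabla^2f(\theta)u}{2+\sqrt K|u|}.\tag{5}$$

**Lemma 1** (concentration). *Assume A1–A3 and (S1). There is an event of probability at least $1-\delta/2$, determined by the fitting and donor samples, on which*
$$|\xi_N|+|\xi_M|\le Ca,\qquad \|\nabla^2\hat R(\theta^*)-I\|+\|\nabla^2\hat S(\theta^*)-G\|\le C\eta,\qquad \sup_\theta\|\nabla^2(\hat R+\hat S)(\theta)\|\le C.\tag{6}$$
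*If $\tilde s$ is computed without the validation sample, then with probability at least $1-\delta/2$,*
$$|v-\nabla R(\hat\theta_N)|\le Ca,\qquad |\tilde s^\top(v-\nabla R(\hat\theta_N))|\le C|\tilde s|\sqrt{t/n}.\tag{7}$$

*Proof.* Fix a unit vector $u$, and let $c_i\in[-1,1]$ be a function of the $i$th example. Consider $\frac1n\sum c_iu^\top x_i$ and $\frac1n\sum c_i(u^\top x_i)^2$, summed over the fitting or the donor sample. By (3), their variances are at most $\Lambda/n$ and $K\Lambda/n$. Their summands are bounded by $\sqrt K/n$ and $K/n$.

By Bernstein's inequality, their deviations are at most $C(a+\eta a)$ and $C(\eta+\eta^2)$, except with probability $9^{-d}\delta/20$ each. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. Passing from the net to the sphere loses a factor of at most two.

The choices $c_i=\sigma(\theta^{*\top}x_i)-y_i$ and $c_i=\sigma'(\theta^{*\top}x_i)$ give the first two claims in (6). The choice $c_i=1$ bounds $\frac1n\sum x_ix_i^\top$, which dominates the Hessian at every $\theta$.

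For (7), condition on everything except the validation sample. The net argument gives the first bound. Bernstein's inequality in the single direction $\tilde s$ gives $C|\tilde s|(\sqrt{t/n}+\sqrt Kt/n)$, and $\sqrt{Kt/n}\le\eta\le1$. □

By (4) and (6), the Hessians of $R$, $\hat R$ and $\hat S$ vary by $O(\eta)$ on any ball of radius $O(a)$ about $\theta^*$. Every Taylor expansion below uses this fact.

**Lemma 2** (baseline fit). *On the event (6), both fits exist and are unique, $|e_N|\le Ca$, and*
$$e_N=-\xi_N+O(\eta a),\qquad \nabla R(\hat\theta_N)=e_N+O(\eta a),\qquad g=b+\xi_M+Ge_N+O(\eta a),$$
$$\hat F=I+O(\eta),\qquad \hat G=G+O(\eta),\qquad R(\hat\theta_N)-R(\theta^*)\le Ca^2 .$$

*Proof.* We have $\nabla^2\hat R(\theta^*)\succeq I/2$. If $\hat R(\theta^*+u)\le\hat R(\theta^*)$, then (5) gives $|u|\le2|\xi_N|(2+\sqrt K|u|)$. Since $2\sqrt K|\xi_N|\le C\eta\le1/2$, this forces $|u|\le8|\xi_N|$.

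A convex function with a bounded nonempty sublevel set is coercive, and $\hat R$ is strictly convex by (4). Adding the nonnegative convex function $\hat S$ preserves both properties. Hence both fits exist uniquely and $|e_N|\le8|\xi_N|$. The remaining claims are Taylor expansions at $\theta^*$, using $\nabla R(\theta^*)=0$ and $\nabla\hat R(\hat\theta_N)=0$. □

In particular, $I/2\preceq\hat F\preceq2I$ and $c|g|\le|s|\le2|g|$. Also $\Delta_{\rm true}\ge-Ca^2$, so always declining has margin $Ca^2$.

**Lemma 3** (distant and nearby donors). *On the event (6), the following hold.*

*(i) There is a constant $A_0$ such that $|g|\ge A_0a$ implies $\Delta_{\rm true}>0$.*

*(ii) Fix a constant $A$, on which $C_*$ and the implied constants may depend. If $|g|\le Aa$, then $|h|=O(a)$ and*
$$h=-s+O(\eta a),\qquad \Delta_{\rm true}=\tfrac12|e_N+h|^2-\tfrac12|e_N|^2+O(\eta a^2).$$

*Proof.* The pooled gradient equals $g$ at $\hat\theta_N$ and vanishes at $\hat\theta_{N\cup M}$.

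(i) The global Hessian bound in (6) gives $|h|\ge|g|/C$. Hence $|e_N+h|\ge Ba$ with $B=A_0/C-C$. The map $z\mapsto z^2/(2+\sqrt Kz)$ is increasing, so (5) gives
$$R(\hat\theta_{N\cup M})-R(\theta^*)\ge\frac{B^2a^2}{2+B\eta}.$$
Choose $A_0$ large, and then $C_*$ large enough that $B\eta\le1$. The right side then exceeds the baseline's excess risk in Lemma 2.

(ii) Apply the sublevel argument of Lemma 2 to $\hat R+\hat S$ at $\hat\theta_N$, where its Hessian is at least $I/2$. This gives $|h|\le8|g|$. Expanding the pooled gradient gives $0=g+(\hat F+\hat G)h+O(\eta a)$, so $h=-s+O(\eta a)$. Finally, $R(\theta^*+u)-R(\theta^*)=\frac12|u|^2+O(\eta a^2)$ whenever $|u|=O(a)$. □

### A.3 The Comparison Inequality and Proof of Theorem 1

In the original coordinates, let $\chi=\lambda_{\max}(D^{1/2}FD^{1/2})$. Then $D\preceq\chi F^{-1}$. The number $\chi$ is at most $d$ and at most the condition number of $F$.

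**Proposition 1** (the comparison inequality always holds). *Under A1–A3,*
$$\Delta^{\rm pop}_{\rm true}\ge\frac{32}{\chi\Lambda^2(2+K)}\,\Delta_{\rm pop}.$$
*With $\Lambda=(1+r)K$, the constant is uniform over all donors satisfying A2.*

*Proof.* By (4) and (5), $R+rR_M$ has a unique minimizer. In the whitened coordinates, its gradient at $\theta^*$ is $r\mu$, and its Hessian is at most $(\Lambda/4)I$ everywhere. Since $r\ge\alpha$, the minimizer is at distance at least $z=4\alpha|\mu|/\Lambda$ from $\theta^*$. As $z\le\sqrt K$, inequality (5) gives $\Delta^{\rm pop}_{\rm true}\ge z^2/(2+K)$. Finally, $\Delta_{\rm pop}\le\chi\alpha^2|\mu|^2/2$. □

**Theorem 1** (formal statement). *Assume A1–A3 and (S1). There is a constant $C_1$ such that, if $\Delta_{\rm pop}\ge C_1\chi(d+t)/n$, then $\hat\Delta>0$ and $\Delta_{\rm true}>0$ with probability at least $1-\delta$.*

*Proof.* Work in the original coordinates, on the events (6) and (7). Lemma 2 gives $|g-b|_{F^{-1}}+|v|_{F^{-1}}\le Ca$. It also gives $F/2\preceq\hat F\preceq2F$, and hence $D/2\preceq\hat D\preceq2D$.

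Put $z=|\alpha\mu|_D\ge\sqrt{2C_1\chi}\,a$. Since $\alpha\mu=(1-\alpha)b$, for large $C_1$ we have
$$|\hat u-\alpha\mu|_D+|v|_D\le C\sqrt\chi\,a\le z/10 .$$
Thus $|\hat u|_{\hat D}\ge0.6z$ and $|v|_{\hat D}\le0.15z$. By Cauchy–Schwarz,
$$\hat\Delta\ge|\hat u|_{\hat D}\big(\tfrac12|\hat u|_{\hat D}-|v|_{\hat D}\big)>0.$$
Moreover $|g|_{F^{-1}}\ge z/\sqrt\chi-Ca\ge A_0a$, so Lemma 3(i) gives $\Delta_{\rm true}>0$. □

### A.4 Formal Statement and Proof of Theorem 2

**Theorem 2** (formal statement). *Assume A1–A3 and (S1). Fix $\gamma\in[0,1/2]$, and let $\tilde s$ be computed without the validation sample. Suppose that $|\tilde s-s|_F\le\gamma(|s|_F+a)$ on the event (6). There are constants $C_2,C_3$ such that, with*
$$\varepsilon=C_2\big(\omega+(\eta+\gamma)a^2\big),$$
*the following hold jointly with probability at least $1-\delta$.*

*(i) If $\max\{|\tilde\Delta|,|\Delta_{\rm true}|\}>\varepsilon$, then $\tilde\Delta$ and $\Delta_{\rm true}$ have the same nonzero sign.*

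*(ii) If $|\Delta_{\rm true}|>C_3\varepsilon$, then $|\tilde\Delta|>\varepsilon$.*

*In particular, under (S2) and with $\tilde s=s$, the sign rule and the three-way rule both have margin $O(\sqrt{t(d+t)}/n)$. The three-way rule makes a wrong commitment with probability at most $\delta$.*

*Proof.* Work on (6) and (7), where $|v|\le Ca$. Let $A\ge A_0$ be a large constant.

*Distant donors.* Suppose $|g|\ge Aa$. Then $|\tilde s|\ge(|s|-a)/2\ge cAa$, so
$$\tilde\Delta\ge|\tilde s|\big(|\tilde s|/4-|v|\big)\ge c'A^2a^2>0,\tag{8}$$
with $c'$ independent of $A$. Lemma 3(i) gives $\Delta_{\rm true}>0$.

*Nearby donors.* Suppose $|g|\le Aa$. Lemma 3(ii) gives $|\tilde s|=O(a)$ and $\tilde s=-h+O((\eta+\gamma)a)$. By (7) and Lemma 2,
$$\tilde\Delta=-e_N^\top\tilde s+\tfrac12|\tilde s|^2+O(\omega+\eta a^2)=e_N^\top h+\tfrac12|h|^2+O\big(\omega+(\eta+\gamma)a^2\big).$$
Comparison with Lemma 3(ii) gives
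$$|\tilde\Delta-\Delta_{\rm true}|\le C_A\big(\omega+(\eta+\gamma)a^2\big).\tag{9}$$
The two cases prove (i) with $C_2=C_A$.

For (ii), note that $\varepsilon\le3C_2a^2$. Repeat the case split with a larger constant $A'$ such that $c'A'^2>3C_2$. In the distant case, (8) gives $\tilde\Delta>\varepsilon$. In the nearby case, (9) gives (ii) with $C_3=1+C_{A'}/C_2$. □

**Corollary 1** (one gradient). *Assume A1–A3, (S2), and $(1-\gamma_0)F\preceq\nabla^2R_M(\theta^*)\preceq(1+\gamma_0)F$ with $\gamma_0\le1/5$. For $\tilde s=(1-\alpha)\hat F^{-1}g$, Theorem 2 holds with $\varepsilon=O(\omega+\gamma_0a^2)$. If the centers have the same feature law, then $\gamma_0=0$, whatever their labels.*

*Proof.* We have $\tilde s-s=((1+r)\hat F)^{-1}(\hat G-r\hat F)s$. By Lemma 2, its norm is at most $(2\gamma_0+C\eta)|s|$. The last claim holds because the logistic Hessian does not involve the label. □

This choice of $\tilde s$ gives the unpenalized form of the full-Hessian score that X. Shen et al. use as an experimental baseline.

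**Corollary 2** (finite messages). *Assume A1–A3 and (S2), with $\rho$ and $\Lambda$ known. Margin $O(\omega)$ is attainable with one round and $O(d^2\log(n+m))$ bits. Margin $O(\omega+e^{-cJ}a^2)$ is attainable with $J$ rounds and $O(Jd\log(n+m))$ bits.*

*Proof.* The first protocol is that of Section 3. In the second, round one delivers $g$. In each later round the recipient sends $s_j$, receives $\hat Gs_j$, and updates
$$s_{j+1}=s_j+\Lambda^{-1}\hat F^{-1}\big(g-(\hat F+\hat G)s_j\big),\qquad s_0=0.$$
By (3), $I+G\preceq(\Lambda/4)I$. Lemma 2 then gives $\hat F\preceq\hat F+\hat G\preceq\Lambda\hat F$. The iteration therefore contracts by $1-1/\Lambda$ in the $\hat F$-norm, and
$$|s_{J-1}-s|\le2(1-1/\Lambda)^{J-1}|s|.$$
If this factor is at most $1/4$, apply Theorem 2. Otherwise $J=O(1)$, and always declining suffices.

To round the messages, scale the original features so that $\rho=1$. Then $I/K\preceq F\preceq I$ and $d\le K\le n$. Also $|\theta^*|_F^2\le\sup_zz^2\sigma'(z)\le1$. On (6), every transmitted number is therefore at most $(n+m)^C$ in absolute value. Numbers outside this range are truncated.

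The donor's gradient and Hessian are $m$-Lipschitz in the model, the inverses used have norm at most $2K$, and the iteration is a contraction. Rounding to multiples of $(n+m)^{-C'}$ thus changes $\tilde s$ by at most $1/n\le\eta a$. This adds at most $\eta$ to $\gamma$. □

### A.5 A Family of Hard Instances

From now on we use the original coordinates and assume $n_2\le n\le m$. Let $\mathcal P_d$ be the class of pairs satisfying A1–A3 and (3) with $\rho^2=6d$, $\lambda_{\min}=1/2$ and $\Lambda=16$. Thus $K=12d$, and all constants below are absolute.

Let $W$ be uniform on $\{\pm1\}^d$. Given
$$I/2\preceq F\preceq3I/2,\qquad 0\preceq G\preceq F,\qquad |\theta_M|\le12a,$$
define the pair $\mathsf P(F,G,\theta_M)$ as follows.

- The recipient has $X=2F^{1/2}W$ and an independent fair label.
- The donor has $X=2(G/r)^{1/2}W$ and $\Pr[Y=1\mid X]=\sigma(\theta_M^\top X)$.

This pair lies in $\mathcal P_d$, has $\theta^*=0$, and agrees with the earlier meanings of $F$ and $G$. Put
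$$\bar h=(F+G)^{-1}G\theta_M,\qquad T={\rm tr}\big(G(F+G)^{-1}\big),\qquad \Psi=(F+G)^{-1}F(F+G)^{-1}.$$

**Lemma 4** (the effect on hard instances). *There are constants $\delta_0\in(0,0.01)$ and $C_*$ such that, for $\delta\le\delta_0$ and under (S2), with probability at least $0.9$ both fits exist and*
$$\Big|\Delta_{\rm true}-\tfrac12\bar h^\top F\bar h+\frac T{2n}\Big|\le\frac\omega{200},\qquad |h_1-\bar h_1|\le\frac a{200}.$$

*Proof.* We have $|\sigma(z)-\frac12-\frac z4|\le|z|^3$ and $\mathbb E(u^\top W)^4\le3|u|^4$. Hölder's inequality then gives $b=-G\theta_M+O(a^3)$.

Hence $|g|=O(a)$ on the event (6). With $\xi=\xi_N+\xi_M$, Lemmas 2 and 3(ii) give
$$e_N=-F^{-1}\xi_N+O(\eta a),\qquad e_N+h=-(F+G)^{-1}(b+\xi)+O(\eta a),$$
$$\Delta_{\rm true}=Q+O(\eta a^2),\qquad Q=\tfrac12(b+\xi)^\top\Psi(b+\xi)-\tfrac12\xi_N^\top F^{-1}\xi_N .$$
The per-example gradient at zero is $\pm X/2$. Therefore ${\rm Cov}\,\xi_N=F/n$ and ${\rm Cov}\,\xi_M=G/n-bb^\top/m$, which gives
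$$\mathbb EQ=\tfrac12\bar h^\top F\bar h-\frac T{2n}+O(a^4).$$

For a sum $\xi=\sum Z_i$ of independent centered vectors, the diagonal and off-diagonal parts of $\xi^\top\Psi\xi$ are uncorrelated. Thus
$${\rm Var}(\xi^\top\Psi\xi)\le2\,{\rm tr}\big((\Psi\,{\rm Cov}\,\xi)^2\big)+\|\Psi\|^2\sum_i\mathbb E|Z_i|^4\le \frac{Cd}{n^2}+\frac{Cd^2}{n^3}.$$
Here we used $|Z_i|^2\le Cd/n^2$ and $\sum_i\mathbb E|Z_i|^2\le Cd/n$. The same bound holds for the form in $\xi_N$, and ${\rm Var}(b^\top\Psi\xi)\le Ca^2/n$. Hence ${\rm Var}\,Q\le Ca^2/n=C\omega^2/t$.

Likewise, $h_1-\bar h_1$ equals $O(\eta a)$ plus a centered variable of variance at most $C/n\le Ca^2/t$. By Chebyshev's inequality, with probability at least $0.9$ the two errors are at most $C(\omega/\sqrt t+\eta a^2)$ and $C(a/\sqrt t+\eta a)$. Take $t$ and $C_*$ large. □

*Remark 1 (helpful donors with a positive population score).* Take $m=n$, $F=G=I$, and $\theta_M=\sqrt{d/n}\,\mathbf e_1$, with $\delta\le\delta_0$ fixed and $d$ large. Then $\chi=1$ and $\Delta_{\rm pop}\sim d/(8n)$. Yet $\Delta_{\rm true}=-d/(8n)+O(\omega)$ with probability at least $0.9$. The order $d/n$ in Theorem 1 is therefore sharp, and this benefit lies well above the margin of Corollary 1.

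### A.6 Formal Statement and Proof of Theorem 3

**Theorem 3** (formal statement). *Let $\delta\le\delta_0$ and $n_2\le n\le m$, and assume (S2) with $K=12d$. If a possibly randomized function of all three samples has margin $\varepsilon$ at level $\delta$ on $\mathcal P_d$, then*
$$\varepsilon\ge\frac{\sqrt{t(d+t)}}{50\,n}.$$

*Proof.* Put $\tau=\frac14\sqrt{t/n}$ and $z=(d/(2n)+\tau^2)^{1/2}$. Then $\max\{\tau,a/4\}\le z\le a$ and $\omega\le16\tau z$. Let $P_0=\mathsf P(I,I,2z\mathbf e_1)$, so that $\bar h=z\mathbf e_1$ and $T=d/2$.

Obtain $P_\pm$ from $P_0$ by giving the recipient logistic labels with parameter $\pm\tau\mathbf e_1$. The recipient Hessian at this parameter is $I/\cosh^2\tau\succeq I/2$, so $P_\pm\in\mathcal P_d$.

For a given dataset, let $\Delta_0$ and $\Delta_\pm$ be the pooling effects under the three recipient risks. The feature law is common, $\mathbb E_0[YX]=0$, and $\mathbb E_\pm[YX]=\pm\tanh(\tau)\mathbf e_1$. Hence, exactly,
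$$\Delta_\pm=\Delta_0\mp\tanh(\tau)\,h_1 .$$

Let $E$ be the set of datasets satisfying the conclusion of Lemma 4 for $P_0$. Since $\tau$ is small under (S2), on $E$ we have
$$|\Delta_0|\le\tau^2/2+\omega/200\le0.58\,\tau z,\qquad \tanh(\tau)h_1\ge0.9\,\tau z .$$
Thus $\Delta_+\le-\omega/50$ and $\Delta_-\ge\omega/50$ on $E$.

Suppose $\varepsilon<\omega/50$. On $E$, pooling is a failure under $P_-$, and every other action is a failure under $P_+$. One of these two events, say $B$, has $P_0(B)\ge0.45$. For the corresponding sign, Cauchy–Schwarz gives
$$P_0(B)^2\le P_\pm(B)\,\mathbb E_0\frac{dP_0}{dP_\pm}=P_\pm(B)(\cosh\tau)^{2(n+n_2)}\le P_\pm(B)\,e^{t/8}.$$
So $P_\pm(B)\ge0.2e^{-t/8}>e^{1-t}=\delta$, a contradiction. □

These instances are correctly specified. When $m=n$ the centers also share a feature law, so the rate in Corollary 1 with $\gamma_0=0$ is optimal as well.

### A.7 Round Elimination for a Chain of Rotations

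Fix $q\ge2$ and $k\ge4$. In the *chain problem*, the centers hold $U_1,\dots,U_{2q-1}\in SO(k)$. Center $\boldsymbol N$ holds the odd-indexed matrices. Center $\boldsymbol M$ holds the even-indexed ones and two unit vectors $x,w$. The quantity of interest is
$$\Gamma=w^\top U_{2q-1}\cdots U_1x .$$

We use Talagrand's transport inequality in the following form. Every law $\nu$ on $SO(k)^2$ has a coupling with Haar measure such that
$$\mathbb E\big(\|U-\tilde U\|_{\rm HS}^2+\|U'-\tilde U'\|_{\rm HS}^2\big)\le\frac Ck\,{\rm KL}(\nu\,\|\,{\rm Haar}).\tag{10}$$
This follows from the logarithmic Sobolev inequality on $SO(k)$ with constant $O(1/k)$ (Meckes, 2019, Ch. 5), tensorization, and the theorem of Otto & Villani (2000). The coupling can be chosen measurably in $\nu$ (Villani, 2009, Cor. 5.22).

**Lemma 5** (small correlation). *Let the matrices be Haar and the vectors uniform, all independent. Consider a deterministic protocol with alternating messages $y_1,\dots,y_{q-1}$, the first sent by $\boldsymbol N$, and at most $2^L$ transcripts. Every function $\psi\in[-1,1]$ of the transcript satisfies*
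$$|\mathbb E[\psi\Gamma]|\le Cq\sqrt L\,k^{-3/2}.$$

*Proof.* Write $\mathbf U_j=(U_{j+1},\dots,U_{2q-1-j})$ and $V_j=U_{2q-1-j}\cdots U_{j+1}$. The sender of $y_j$ holds both $U_j$ and $U_{2q-j}$.

We construct pairs $z_j=(x_j,w_j)$, starting from $z_0=(x,w)$. Define the history $\mathcal H_j=(y_1,\dots,y_j,z_0,\dots,z_{j-1})$. A center's *data* are its input together with the auxiliary matrices it generates below. Writing MI for mutual information and H for entropy, we maintain three properties.

1. Given $\mathcal H_j$, the centers' data are independent. The pair $z_j$ is a function of $\mathcal H_j$ and the data of the sender of $y_j$ (of $\boldsymbol M$ when $j=0$).
2. The pair $z_j$ is uniform on the product of two spheres and independent of $(\mathcal H_j,\mathbf U_j)$.
3. ${\rm MI}(\mathbf U_j;\mathcal H_j)\le{\rm H}(y_1,\dots,y_j)$.

They hold for $j=0$. Assume them for $j-1$, and let $S$ be the sender of $y_j$.

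*The sender does not know the current pair.* By property 1, given $\mathcal H_{j-1}$, the data of $S$ are independent of $z_{j-1}$ and the other center's matrices taken together. Combining this with property 2,
$$z_{j-1}\text{ is independent of }(\mathcal H_{j-1},\ \mathbf U_{j-1},\ \text{the data of }S).\tag{11}$$

*Replacing the outer matrices.* Let $\mathcal H'=(\mathcal H_{j-1},y_j)$. Conditioning on a function of the history and one center's data preserves the independence in property 1. By property 3,
$${\rm MI}(\mathbf U_{j-1};\mathcal H')\le{\rm H}(y_1,\dots,y_j)\le L.$$
Let $\nu$ be the law of $(U_j,U_{2q-j})$ given $(\mathcal H',\mathbf U_j)$. Unconditionally, this pair is Haar and independent of $\mathbf U_j$. Therefore
$$\mathbb E\,{\rm KL}(\nu\,\|\,{\rm Haar})={\rm MI}(U_j,U_{2q-j};\mathcal H'\mid\mathbf U_j)\le L .$$

By conditional independence, $\nu$ depends on $\mathbf U_j$ only through the matrices of $S$. So $S$ can use fresh randomness to sample $(\tilde U,\tilde U')$ from the coupling (10), given its own $(U_j,U_{2q-j})$. The new pair is Haar and independent of $(\mathcal H',\mathbf U_j)$, and
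$$\mathbb E\big(\|U_j-\tilde U\|^2_{\rm HS}+\|U_{2q-j}-\tilde U'\|^2_{\rm HS}\big)\le CL/k.\tag{12}$$
Add the new pair to the data of $S$. This preserves both (11) and the independence of the centers' data given $\mathcal H'$.

*Advancing the pair.* Set $z_j=(\tilde Ux_{j-1},\tilde U'^\top w_{j-1})$, and note that $\mathcal H_j=(\mathcal H',z_{j-1})$. Property 1 holds because $z_{j-1}$ is a function of the history and one center's data. By (11), the pair $(\tilde U,\tilde U')$ is still Haar given $(\mathcal H_j,\mathbf U_j)$, which gives property 2. Again by (11), revealing $z_{j-1}$ adds no information about $\mathbf U_j$, which gives property 3.

*Summing the errors.* Put $\Gamma_j=w_j^\top V_jx_j$, so that $\Gamma_0=\Gamma$. Then
$$\Gamma_{j-1}-\Gamma_j=w_{j-1}^\top B_jx_{j-1},\qquad B_j=U_{2q-j}V_jU_j-\tilde U'V_j\tilde U .$$
By (11), $z_{j-1}$ is independent of $B_j$. With (12), this gives
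$$\mathbb E(\Gamma_{j-1}-\Gamma_j)^2=k^{-2}\,\mathbb E\|B_j\|_{\rm HS}^2\le CL/k^3 .$$
Property 2 gives $\mathbb E[\psi\Gamma_{q-1}]=0$. Summing the $q-1$ differences proves the lemma. □

**Lemma 6** (deciding the sign). *Let $q=2J+2$, $L\ge1$, and $\sqrt{2/k}\le\zeta\le1/4$. Consider a randomized $J$-round, $L$-bit protocol for the chain problem in dimension $k+2$, with output $\pm1$. Suppose it outputs ${\rm sign}\,\Gamma$ with probability at least $3/4$ on every input with $|\Gamma|\ge\zeta$. Then $\zeta\ge cq^{-1}\sqrt{k/L}$.*

*Proof.* Using shared Haar rotations $O_0,\dots,O_{2q-1}$, the centers first replace
$$x\mapsto O_0x,\qquad U_i\mapsto O_iU_iO_{i-1}^\top,\qquad w\mapsto O_{2q-1}w .$$
This action preserves $\Gamma$ and is transitive on its level sets. Indeed, it can turn every $U_i$ into the identity, and two pairs of unit vectors with the same inner product differ by a rotation. The expected output is therefore a measurable function $\pi(\Gamma)\in[-1,1]$. It is at least $1/2$ on $[\zeta,1]$ and at most $-1/2$ on $[-1,-\zeta]$.

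Now take the random $k$-dimensional input of Lemma 5 and call its chain value $Z$. It is distributed as one coordinate of a uniform unit vector, so $\mathbb EZ=0$, $\mathbb EZ^2=1/k$, and $\mathbb EZ^4\le3/k^2$.

Draw a shared $u$ uniformly from $[-2\zeta,2\zeta]$, and choose unit vectors $f,f'\in\mathbb R^2$ with $f^\top f'=4u/3$. The centers pad their inputs to
$$U_i\oplus I_2,\qquad \tfrac12(x,\sqrt3f),\qquad \tfrac12(w,\sqrt3f').$$
The padded chain has value $u+Z/4$. Let $\psi$ be the protocol's output on it. Since $\mathbb EZ=0$,
$$\mathbb E[\psi Z]=\frac1{4\zeta}\,\mathbb E\Big[Z\int_0^{Z/4}\big(\pi(2\zeta+y)-\pi(-2\zeta+y)\big)\,dy\Big].$$
The integrand is at least $1$ for $|y|\le\zeta$, and at least $-2$ always. Hence
$$\mathbb E[\psi Z]\ge\frac{\mathbb EZ^2-3\,\mathbb E[Z^2\mathbf 1_{|Z|>4\zeta}]}{16\zeta}\ge\frac1{16\zeta}\Big(\frac1k-\frac9{16k^2\zeta^2}\Big)\ge\frac1{32\zeta k}.$$

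Append $\psi$ to the transcript as message $2J+1=q-1$. For each fixed value of the coins, Lemma 5 bounds the correlation by $Cq\sqrt{L+1}\,k^{-3/2}$. Averaging over the coins and comparing the two bounds proves the claim. □

### A.8 Formal Statement and Proof of Theorem 4

**Theorem 4** (formal statement). *There is an absolute constant $C$ with the following property. Let $\delta\le\delta_0$, $n\ge Cd^3$, $n_2\le n\le m$, $J\ge1$, and $L\ge d$. If a $J$-round, $L$-bit rule has margin $\varepsilon$ at level $\delta$ on $\mathcal P_d$, then*
$$\varepsilon\ge C^{-J}\,\frac dn\sqrt{\frac dL}.$$

*Proof.* A margin at level $\delta$ is also a margin at level $\delta_0$, so take $\delta=\delta_0$. Then (S2) holds and $\omega\asymp\sqrt d/n$. Theorem 3 gives $\varepsilon\ge\omega/50$.

Let $q=2J+2$, $p=2q-1$, and $k=\lfloor d/(2q)\rfloor-2$. If $k<32$, then $d\le70q$, and $\varepsilon\ge\omega/50$ already implies the claim. Assume from now on that $k\ge32$, so that $k\ge d/(4q)$.

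*Encoding a chain.* Take any chain input in dimension $k+2$. Split the first $2q(k+2)$ coordinates of $\mathbb R^d$ into equal blocks numbered $0,\dots,p$. Let $\mathcal A$ be the symmetric matrix whose $(i,i-1)$ block is $U_i$ for odd $i$, and which is zero outside these blocks and their transposes. Define $\mathcal B$ in the same way for even $i$. Both matrices have norm one. Set
$$F=I+\tfrac12\mathcal A,\qquad G=\tfrac19\big(I+\tfrac12\mathcal B\big).$$
Then $I/18\preceq G\preceq F/3$ and $I/2\preceq F+G\preceq5I/3$.

Let $z$ equal $x$ in block $0$, $w$ in block $p$, and zero elsewhere. Put $\theta_M=9\tau z$, with $\tau$ chosen below. Since $\mathcal Bz=0$, we have $G\theta_M=\tau z$.

*Computing the effect.* Conjugate by the orthogonal matrix ${\rm diag}(I,U_1,U_2U_1,\dots,U_p\cdots U_1)$, extended by the identity on the unused coordinates. On the blocks, $F$ and $G$ become $F^0\otimes I$ and $G^0\otimes I$. Here $F^0$ and $G^0$ are the $2q\times2q$ matrices obtained by replacing each $U_i$ with the scalar $1$.

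It follows that $T\in[d/30,d/4]$ does not depend on the input. With $\Psi^0=(F^0+G^0)^{-1}F^0(F^0+G^0)^{-1}$, we also have
$$\bar h^\top F\bar h=\tau^2z^\top\Psi z=\tau^2\big(\Psi^0_{00}+\Psi^0_{pp}+2\Psi^0_{0p}\Gamma\big).$$

Choose $\tau^2=T/\big(n(\Psi^0_{00}+\Psi^0_{pp})\big)$, which is again independent of the input. Since $0.18I\preceq\Psi^0\preceq6I$, we have $\tau^2\asymp d/n$ and $|\theta_M|\le12a$. Lemma 4 now gives, with probability at least $0.9$,
$$\big|\Delta_{\rm true}-\tau^2\Psi^0_{0p}\,\Gamma\big|\le\omega/200\le\varepsilon.\tag{13}$$

*Bounding the coefficient.* The matrix $\lambda F^0+G^0$ is tridiagonal. The cofactor formula gives
$$\big[(\lambda F^0+G^0)^{-1}\big]_{0p}=-\frac{(\lambda/2)^q\,18^{1-q}}{\det(\lambda F^0+G^0)}.$$
The derivative of $(\lambda F^0+G^0)^{-1}$ at $\lambda=1$ is $-\Psi^0$. Therefore
$$|\Psi^0_{0p}|=\frac{2^{-q}18^{1-q}}{\det(F^0+G^0)}\,\Big|q-{\rm tr}\big((F^0+G^0)^{-1}F^0\big)\Big|.$$
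The trace is at least $3q/2$ because $G^0\preceq F^0/3$. The determinant is at most $(5/3)^{2q}$. Hence $|\Psi^0_{0p}|\ge100^{-q}$.

*The reduction.* Each center can sample its part of $\mathsf P(F,G,\theta_M)$ from its own chain input. The centers do so and run the pooling rule. They output ${\rm sign}\,\Psi^0_{0p}$ if it declines, and the opposite sign otherwise.

Put $\zeta=C'100^qn\varepsilon/d$ for a large absolute constant $C'$. If $|\Gamma|\ge\zeta$, then $|\tau^2\Psi^0_{0p}\Gamma|>2\varepsilon$. By (13) and the margin guarantee, the output then equals ${\rm sign}\,\Gamma$ with probability at least $0.9-\delta_0\ge3/4$.

Since $\varepsilon\ge c\sqrt d/n$ and $k\ge d/(4q)$, we also have $\zeta\ge\sqrt{2/k}$ for large $C'$. Either $\zeta>1/4$, or Lemma 6 applies. Because $L\ge d$, both cases give $\zeta\ge cq^{-3/2}\sqrt{d/L}$. Substituting the definition of $\zeta$ and $q=2J+2$ completes the proof. □
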